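# Energy Diameter of Single-Input Quantum Systems Evolving on $SU(1,1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much control energy the most expensive target requires, for a controllable single-input system on $SU(1,1)$ with free final time and unrestricted control amplitude. Although the group is noncompact, the answer is finite. It is zero for an elliptic or parabolic drift. For a hyperbolic drift we obtain it in closed form, and show that it is the cost of reversing the drift for however short a time. For a hyperbolic drift we also find, for every target, the limit of the minimal energy as the final time tends to infinity. Every such controllable system has a nonempty open set of targets without a free-time optimal control.

## I. Introduction

The energy of the driving field is a standard cost in quantum control [2], and its extremals on low dimensional Lie groups can often be integrated [3]. Wu, Li, Zhang and Tarn [1] integrated them for
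$$
\dot X=[A+u(t)B]X,\qquad X(0)=I,\qquad J(u)=\int_0^Tu^2\,dt, \tag{1}
$$
with an arbitrary controllable pair $A,B\in su(1,1)$. Their formulas depend on the invariants
$$
\alpha=2\,\mathrm{Tr}(AB),\qquad \beta=2\,\mathrm{Tr}(A^2),\qquad \gamma=2\,\mathrm{Tr}(B^2).
$$
The drift $A$ is elliptic, parabolic or hyperbolic according as $\beta<0$, $\beta=0$ or $\beta>0$. In their second example, longer extremals reach the same target with less energy.

We ask how far this exchange of time for energy can go. Let $V_T(X_f)$ be the infimum of $J(u)$ over all real $u\in L^2(0,T)$ with $X(T)=X_f$, and let $V=\inf_{T>0}V_T$. We call $\sup V$ the *energy diameter*, and call a control *optimal* if it attains $V(X_f)$.

Controllability is assumed throughout. For $\beta\le0$ the diameter turns out to be zero. For $\beta>0$ put $\Delta=\alpha^2-\beta\gamma$, which is then positive, and
$$
m=\frac{|\alpha|}{\sqrt\Delta},\qquad 
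E_\pm=\int_0^\pi\frac{4\sin\theta\,d\theta}{(1\pm m\sin\theta)^2},\qquad 
D=\min\{3E_+,\;E_++E_-\}. \tag{2}
$$
Here $E_+\le E_-$, and $E_-=\infty$ when $m\ge1$. Our main result is that, for $\beta>0$,
$$
\max_{X_f\in SU(1,1)}V(X_f)=V(e^{-sA})=\frac{\beta^{3/2}}{\Delta}\,D\qquad\text{for every }s\ge0. \tag{3}
$$
We also compute $\lim_{T\to\infty}V_T$ for $\beta>0$, and show that controllability never makes the free-time problem solvable for all targets.

The closest earlier work concerns the case $\alpha=0<\beta$. There $J$ is the elastic energy of a curve in the hyperbolic plane, which is equivalent to the Willmore energy of a surface of revolution [4]. In this setting $X_f$ and $-X_f$ are identified. Eichmann and Grunau [5] proved existence of minimizers below an energy threshold. Eichmann and Schätzle [6] proved it for all but certain degenerate boundary data. The threshold built from inverted catenoids in [6–8] is the case $\alpha=0$ of our formula for $\lim V_T$. For closed curves, the value $D=16$ is known from the Li–Yau inequality and the figure-eights of Müller and Spener [9]. Thus for $\alpha=0$, formula (3) is essentially contained in this literature. For $\gamma=0<\beta$, the constant $E_+$ corresponds to the sharp Lieb–Thirring constant with exponent $3/2$ [11, 12], whose periodic optimizers were found in [13].

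The general case needs more. In particular, the branch $3E_+$ rests on a sharp lower bound for closed trajectories that wind several times. To our knowledge this bound is new even for $\alpha=0$. There it says that a torus of revolution whose profile has turning number $n$, $|n|\ge2$, has Willmore energy greater than $4\pi(|n|+1)$. This replaces the nonsharp bound $4\pi|n|$ of Mäder-Baumdicker and Seidel [10, Sec. 1.5] by the optimal one.

Section II introduces a normal form and a scalar angle equation. Section III treats $\beta\le0$. Sections IV and V treat large final times and closed trajectories, and prove (3). Section VI discusses the existence of optimal controls. Examples and conclusions follow in Sections VII and VIII.

## II. Preliminaries on the Control System and Its Angle Equation

We identify $SU(1,1)$ with $SL(2,\mathbb R)$ by a conjugation, which preserves $\alpha,\beta,\gamma$. System (1) is controllable if and only if $A,B$ are linearly independent and $\beta+2\alpha u+\gamma u^2<0$ for some real $u$ [1, Theorem II.1]. For $\beta>0$ this means $\Delta>0$.

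Let $\beta>0$ and diagonalize $A$. Then $B_{12}B_{21}=-\Delta/(4\beta)<0$. Conjugate by a real diagonal matrix, and take $\sqrt\beta\,t$ and $\pm\sqrt\Delta\,u/\beta$ as the new time and control. This gives
$$
A=\frac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad 
B=\frac12\begin{pmatrix}-m&-1\\1&m\end{pmatrix}. \tag{4}
$$
The original energy is $\beta^{3/2}/\Delta$ times the new one. **We use the normal form (4) in the rest of this section and in Sections IV–VI.**

Write a solution of $\dot v=(A+uB)v$ as $v=|v|(\cos\frac\theta2,\sin\frac\theta2)$. Then
$$
\dot\theta=-\sin\theta+u\,b(\theta),\qquad b(\theta)=1+m\sin\theta. \tag{5}
$$
The action of a matrix on the angle lifts to increasing homeomorphisms $g$ of $\mathbb R$, which commute with $z:\theta\mapsto\theta+2\pi$. These *lifts* form the universal cover of $SL(2,\mathbb R)$. The map $z$ is a lift of $-I$, and two lifts of one matrix differ by an even power of $z$.

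A control *generates* the lift $g$ of $X(T)$ given by the flow of (5). Define $\tilde V_T(g)$ and $\tilde V(g)$ like $V_T$ and $V$, using only the controls that generate $g$.

With $x_\pm=\max\{\pm x,0\}$, put
$$
d(\theta_0,\theta_1)=\int_{\theta_0}^{\theta_1}\frac{4(\sin\theta)_+}{b^2}\,d\theta\quad(\theta_0\le\theta_1),\qquad
d(\theta_0,\theta_1)=\int_{\theta_1}^{\theta_0}\frac{4(\sin\theta)_-}{b^2}\,d\theta\quad(\theta_1\le\theta_0).
$$
This function takes values in $[0,\infty]$. It is lower semicontinuous, is invariant under $z$, and satisfies the triangle inequality. An ascent by $2\pi$ costs $E_+$, and a descent by $2\pi$ costs $E_-$.

The next lemma uses the familiar completion of a square, which also underlies one dimensional quasipotentials [14] and the commutation method [12].

**Lemma II.1.**

(a) Every solution of (5) satisfies $\int_{t_0}^{t_1}u^2dt\ge d(\theta(t_0),\theta(t_1))$. The inequality is strict if $\theta(t_0)\in\pi\mathbb Z$ and the right side is positive.

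(b) Let $m<1$. If, for the same control and time interval, one solution has a net ascent and another a net descent, then the energy is at least the sum of the two values of $d$.

(c) If $\theta_0\ne\theta_1$ and $d(\theta_0,\theta_1)<\infty$, then $\theta_0$ can be steered to $\theta_1$ with energy arbitrarily close to $d(\theta_0,\theta_1)$.

*Proof.* Where $b\ne0$,
$$
\frac{4\sin\theta}{b^2}\,\dot\theta=u^2-\Big(u-\frac{2\sin\theta}{b}\Big)^2. \tag{6}
$$
Integrate over the times with $\sin\theta>0$ for an ascent, and over those with $\sin\theta<0$ for a descent. For a descent with $m\ge1$, first truncate the weight $4\sin\theta/b^2$ below at $-N$. The left side remains at most $u^2$, also at the zeros of $b$, where $\dot\theta=1/m>0$. Then let $N\to\infty$. This proves the inequality, and shows that a solution with a net descent meets no zero of $b$.

Equality forces $\dot\theta=\sin\theta$ on the set of times used. A solution of this equation cannot leave $\pi\mathbb Z$, which gives the strictness.

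If $m<1$, then $b>0$, and the left side of (6) can be positive only when $u$ has the sign of $\sin\theta$. So an ascent is paid for by $\int u_+^2$ and a descent by $\int u_-^2$. This is (b).

For (c), let $R=(\sin^2\theta+\varepsilon^2b^2)^{1/2}$ and use the feedback $u=(\sin\theta\pm R)/b$, for which $\dot\theta=\pm R$. A descent with finite $d$ avoids the zeros of $b$. For an ascent, $u=\varepsilon^2b/(R-\sin\theta)$ is regular at these zeros. The energy is $\int u^2R^{-1}|d\theta|$, and its integrand converges boundedly to $4(\sin\theta)_\pm/b^2$ as $\varepsilon\to0$. ∎

By (a), only finitely many lifts of a given matrix can be generated within a given energy bound.

**Lemma II.2.** Every $Y$ near $e^A$ can be reached at a time $\tau(Y)$ that depends continuously on $Y$, in such a way that $\tau(Y)\to1$ and $\|u\|_\infty\to0$ as $Y\to e^A$.

*Proof.* Take $u=\sigma_1e^t+\sigma_2e^{-t}$ on $[0,\tau]$. At $(\tau,\sigma_1,\sigma_2)=(1,0,0)$, the differential of $e^{-A}X(\tau)$ is
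$$
A\,\delta\tau+\int_0^1\delta u(t)\left[-mA+\frac12\begin{pmatrix}0&-e^{-t}\\e^t&0\end{pmatrix}\right]dt .
$$
It is invertible because the Gram matrix of $e^t,e^{-t}$ is invertible. Apply the inverse function theorem. ∎

## III. Minimal Energy for the Elliptic and Parabolic Drifts

**Theorem III.1.** If (1) is controllable and $\beta\le0$, then $V\equiv0$. Hence an optimal control exists only for the targets $e^{tA}$, $t>0$.

*Proof.* The set $Z=\{V=0\}$ is a semigroup containing $e^{tA}$ for $t>0$.

*1. Case $\beta<0$.* We may assume that $e^{tA}$ runs through $SO(2)$. For small constant $u$, a quarter period of $A+uB$ produces a matrix $R(u)$ at cost $O(u^2)$. It acts on the hyperbolic plane as the half-turn about a point $o(u)$, and $o'(0)\ne0$ because $A,B$ are independent.

The product $R(u)R(0)$ is a translation by $2\,\mathrm{dist}(o(u),o(0))$ along a geodesic through $o(0)$. Choose $u=O(1/N)$ so that $[R(u)R(0)]^N$ moves $o(0)$ exactly as far as $X_f$ does. This power costs $O(1/N)$ and lies in $SO(2)X_fSO(2)$. Hence $X_f\in Z$.

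*2. Case $\beta=0$.* We may assume $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, and controllability gives $B_{21}\neq0$. After scaling $u$ and conjugating by some $e^{sA}$, we have $B=\left(\begin{smallmatrix}0&\mu\\1&0\end{smallmatrix}\right)$.

The constant control with $u/(1+\mu u)=-\varepsilon^2$ produces $R_\varepsilon=\left(\begin{smallmatrix}0&1/\varepsilon\\-\varepsilon&0\end{smallmatrix}\right)$ in time $O(1/\varepsilon)$, at cost $O(\varepsilon^3)$. Therefore
$$
Y=\begin{pmatrix}1&0\\-1&1\end{pmatrix}=R_\varepsilon^3\,e^{A/\varepsilon^2}R_\varepsilon\in Z.
$$
Then $R_1=e^AYe^A$ and $e^{-A}=Ye^AR_1^3$ lie in $Z$. So $Z$ contains $R_1^{\pm1}$ and all $e^{tA}$, $t\in\mathbb R$. These generate the group. ∎

## IV. Minimal Energy for the Hyperbolic Drift and Large Final Time

We first show that a long interval of small energy acts on the angles as the drift does.

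**Lemma IV.1.** For each small $\delta>0$ there is $\varepsilon>0$ with the following property. Let $\phi$ be generated by a control on $[0,\ell]$ with energy at most $\varepsilon$. Then the lengths of $\phi^{-1}[\delta,2\pi-\delta]$ and $\phi[\delta-\pi,\pi-\delta]$ tend to zero as $\ell\to\infty$, uniformly in the control.

*Proof.* By (5),
$$
\frac{d}{dt}\cos\theta\ge\tfrac12\sin^2\theta-\tfrac12(1+m)^2u^2,\qquad 
\log\phi'=-\int_0^\ell(1-mu)\cos\theta\,dt. \tag{7}
$$
So $\int\sin^2\theta\,dt$ is bounded independently of $\ell$.

For small $\varepsilon$, Lemma II.1 shows that a solution ending in $[\delta,2\pi-\delta]$ has stayed in $[\delta/2,2\pi-\delta/2]$. There $1+\cos\theta\le C\sin^2\theta$, so $\log\phi'\ge\ell-C'-m\sqrt{\varepsilon\ell}$.

Likewise, a solution starting in $[\delta-\pi,\pi-\delta]$ stays where $1-\cos\theta\le C\sin^2\theta$. For it, $\log\phi'\le-\ell+C'+m\sqrt{\varepsilon\ell}$. ∎

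**Theorem IV.2.** For system (4) and every lift $g$,
$$
\lim_{T\to\infty}\tilde V_T(g)=W(g):=\min_\pm\Big\{E_\pm+\inf_{\theta\in\mathbb R}\big[d(\theta,\pi)+d(\pi\pm\pi,\,g\theta)\big]\Big\}. \tag{8}
$$
Consequently $V_\infty(X_f):=\lim_{T\to\infty}V_T(X_f)$ exists and equals the minimum of $W$ over the lifts of $X_f$. Moreover
$$
V\le V_\infty,\qquad E_+\le V_\infty\le D. \tag{9}
$$

*Proof.* *Upper bound.* Fix a sign and a $\theta$ for which the expression in (8) is finite. By Lemma II.1(c), we can generate lifts $g_1,S,g_2$ with
$$
g_1\theta=\pi,\qquad S(0)=\pm\pi,\qquad g_2(\pi\pm\pi)=g\theta,
$$
at a total cost arbitrarily close to that expression. If the two angles prescribed for $g_i$ coincide, take $g_i$ to be the identity and omit it.

Let $a_t$ be the flow of the drift. The matrix of $S$ has zero $(1,1)$ entry, so $a_tSa_t$ converges as $t\to\infty$ to a lift $S_\infty$ of an antidiagonal matrix. Since $S_\infty(0)=\pm\pi$, we have $S_\infty(\pi)=\pi\pm\pi$.

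The lift $h=g_2^{-1}gg_1^{-1}$ also maps $\pi$ to $\pi\pm\pi$. Hence $S_\infty^{-1}ha_{-1}$ fixes $\pi$. It therefore equals $a_sN_y$ for some real $s,y$, where $N_y$ is the lift of $\left(\begin{smallmatrix}1&0\\y&1\end{smallmatrix}\right)$ that fixes $\pi$. It follows that
$$
r_t:=(a_tSa_{t+s}N_y)^{-1}h\to a_1,\qquad r_t':=N_{ye^{-t-s}}\,a_1\to a_1,
$$
and
$$
g=g_2\,a_t\,S\,r_t'\,a_{t+s-1}\,r_t\,g_1 .
$$
The drift factors cost nothing. By Lemma II.2, the factors $r_t,r_t'$ cost $o(1)$. The total duration is continuous in $t$ and tends to infinity, so it takes every large value. Thus $\limsup\tilde V_T(g)\le W(g)$.

*Lower bound.* Let $u_i$ generate $g$ in time $T_i\to\infty$, with $J(u_i)\to J_*<\infty$. Fix a small $\delta$, and take $\varepsilon$ from Lemma IV.1. We pass to subsequences freely.

We may assume that $\int_0^Nu_i^2$ converges for each integer $N$. The limits are nondecreasing and bounded in $N$. So there are a fixed $N$ and times $t_i\to\infty$, $t_i\le T_i/3$, with $\int_N^{t_i}u_i^2\le\varepsilon$. By (7), the flows over $[0,N]$ are uniformly bi-Lipschitz.

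Let $\phi_i$ be the flow over $[0,t_i]$. The points $\phi_i^{-1}(\pi)$ are bounded by Lemma II.1. By Lemma IV.1, the intervals $\phi_i^{-1}[\delta,2\pi-\delta]$ therefore shrink to a point $\theta_1$. In the same way there are times $t_i'\ge2T_i/3$ such that the images of $[\delta-\pi,\pi-\delta]$ under the flows over $[t_i',T_i]$ shrink to a point $\theta_2$. In the limit, these two outer time intervals carry energy at least
$$
d(\theta_1,\pi)+d(0,\theta_2).
$$

Write $g\theta_1=\theta_2+2\pi x$, and let $j$ be an integer with $|x-j|<1$. Some $\theta\in(\theta_1-2\pi,\theta_1)$ then satisfies
$$
\theta_2+2\pi(j-1)<g\theta<\theta_2+2\pi j.
$$
For large $i$, the solution starting at $\theta$ is within $\delta$ of $0$ at time $t_i$, and within $\delta$ of $(2j-1)\pi$ at time $t_i'$. Up to $O(\delta)$, the middle interval thus carries energy at least $jE_+$ if $j\ge1$, and at least $(1-j)E_-$ if $j\le0$. There are three cases, of which only the first can occur when $m\ge1$.

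- If $x\ge1$, take $j=\lceil x\rceil$ and use $d(2\pi,g\theta_1)\le d(0,\theta_2)+(j-1)E_+$.
- If $x\le0$, take $j=\lfloor x\rfloor$ and use $d(0,g\theta_1)\le d(0,\theta_2)+|j|E_-$.
- If $0<x<1$, take both $j=0$ and $j=1$. By Lemma II.1(b), the middle energy is at least $E_++E_--O(\delta)$. Use $d(0,g\theta_1)\le d(0,\theta_2)+E_+$.

In each case $J_*\ge W(g)-O(\delta)$. Letting $\delta\to0$ proves (8). The formula for $V_\infty$ follows because only finitely many lifts matter.

Only the last inequality in (9) needs proof. We have $W(g)\le E_++d(2\pi,g\pi)$. The lift with $g\pi\in[2\pi,6\pi)$ gives $V_\infty\le3E_+$. The lift with $g\pi\in[0,4\pi)$ gives $V_\infty\le E_++E_-$. ∎

## V. Minimal Energy for the Closed Trajectories

In this section we show that the bound $D$ is sharp. By the triangle inequality, the infimum in (8) for $g=z^n$ is attained at $\theta=\pi$. Hence
$$
W(z^0)=E_++E_-,\qquad W(z^n)=(n+1)E_+\quad(n\ge1). \tag{10}
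$$
We must exclude cheaper closed trajectories of finite duration.

**Lemma V.1.** If some control generates $g$ with energy at most $W(g)$, then $\tilde V(g)$ is attained.

*Proof.* If $\tilde V(g)=W(g)$, the given control is a minimizer. Otherwise Theorem IV.2 shows that a minimizing sequence has bounded durations. Extend the controls by zero. Along a subsequence, $T_i\to T$, the controls converge weakly in $L^2$, and the trajectories converge uniformly. The limit is a minimizer provided $T>0$.

If $T=0$, then $X_i(T_i)=I$, and $s_i(t)=\int_0^tu_i$ tends to zero uniformly. The matrix $Y_i=e^{-s_iB}X_i$ solves $\dot Y_i=e^{-s_iB}Ae^{s_iB}Y_i$, so
$$
e^{-s_i(T_i)B}=I+T_i\,(A+o(1)).
$$
The left side lies in the span of $I$ and $B$, while $A$ does not. This is a contradiction. ∎

Put
$$
p=\frac{u^2}2,\qquad w=u-\frac{mu^2}2,\qquad 
P(u)=w^2-p^2=u^2\Big(1-\frac{m+1}2u\Big)\Big(1-\frac{m-1}2u\Big).
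$$
The next lemma is the free-time form of the extremal equations of [1], in which their constant $c_1$ vanishes.

**Lemma V.2.** A control attaining $\tilde V(g)$ is real analytic, and
$$
L(t):=\begin{pmatrix}p&-w-\dot u\\ w-\dot u&-p\end{pmatrix}=X(t)L(0)X(t)^{-1}. \tag{11}
$$
With $c=-\det L$, it satisfies $\dot u^2=P(u)+c$ and $\ddot u=\frac12P'(u)$.

*Proof.* After rescaling time to $[0,1]$, the endpoint and the energy are smooth functions of $(T,Tu)\in(0,\infty)\times L^2$. The multiplier rule gives $\lambda_0\in\{0,1\}$ and a traceless $L=XL(0)X^{-1}$, not both zero, with
$$
\lambda_0u+\mathrm{Tr}(LB)=0\ \text{ a.e.},\qquad \int_0^T\big[\mathrm{Tr}(LA)-\tfrac12\lambda_0u^2\big]dt=0.
$$
Also $\frac d{dt}\mathrm{Tr}(LB)=-\mathrm{Tr}(L[A,B])$ and $\frac d{dt}\mathrm{Tr}(LA)=u\,\mathrm{Tr}(L[A,B])$.

If $\lambda_0=0$, the traces of $L$ against the basis $A,B,[A,B]$ all vanish, so $L=0$. Hence $\lambda_0=1$, and
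$$
\mathrm{Tr}(LB)=-u,\qquad \mathrm{Tr}(L[A,B])=\dot u,\qquad \mathrm{Tr}(LA)=p.
$$
This is (11). The remaining assertions follow from $\dot L=[A+uB,L]$. ∎

Let $v=(x,y)=X(t)v(0)$, where $v(0)$ is a real or complex eigenvector of $L(0)$ with eigenvalue $\mu$, so that $\mu^2=c$. Put $\xi=x+y$ and $\eta=y-x$. With primes denoting $d/du$, the equations $Lv=\mu v$ and $\dot v=(A+uB)v$ read
$$
(w+p)\eta=-(\dot u+\mu)\xi,\qquad (w-p)\xi=-(\dot u-\mu)\eta,
$$
$$
2\dot\xi=-(w+p)'\eta,\qquad 2\dot\eta=-(w-p)'\xi .
$$
So wherever $P(u)\ne0$, we have $\xi\eta\ne0$ and
$$
\frac d{dt}\log\frac{\xi\eta}{\sqrt{|P(u)|}}=\frac{\mu\,u^2}{2P(u)}. \tag{12}
$$

The next two lemmas estimate the integral of (12) for $c<0$ and for $c>0$. On $(0,2/(1+m))$ the polynomial $P$ is positive and has one critical point. Denote its maximum there by $F^2$, with $F>0$. Integrating over the part of this interval where $P>k^2$, define
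$$
\rho(k)=k\int\frac{u^2\,du}{P\sqrt{P-k^2}},\qquad \Phi(k)=2\int\frac{u^2}{P}\sqrt{P-k^2}\,du .
$$

**Lemma V.3.** For every $m\ge0$,
$$
\rho(k)\le\sqrt2\,\pi\quad(0<k<F),\qquad \Phi(k)+8k\ge E_+\quad(0\le k\le F).
$$
In particular $8F\ge E_+$.

*Proof.* We compare with the case $m=0$. The substitution $u=2\sin\theta/b$, $0<\theta<\pi/2$, gives $\sqrt P=\sin2\theta/b^2$ and $u^2du/P=2\,d\theta/\cos\theta$. Hence $\Phi(0)=E_+$, and Tonelli's theorem gives
$$
E_+-\Phi(k)=2\int_0^k\rho . \tag{13}
$$
Now put $\sin\theta=\tanh s$. Then
$$
f(s):=\sqrt P=\frac{2\sinh s}{(\cosh s+m\sinh s)^2},\qquad \rho(k)=2k\int_{f>k}\frac{ds}{\sqrt{f^2-k^2}} .
$$
With $\nu=\coth s$, the logarithmic derivative of $f$ is
$$
\lambda=\nu-2\,\frac{1+m\nu}{\nu+m}\le\nu-\frac2\nu .
$$
Both $\nu$ and $(1+m\nu)/(\nu+m)$ solve $dy/ds=1-y^2$. Therefore
$$
-\frac{d\lambda}{ds}=1-\lambda^2+\tfrac12(\nu+\lambda)^2 .
$$
For $\lambda>-1$, let $\nu_0>1$ solve $\nu_0-2/\nu_0=\lambda$. Then $\nu+\lambda\ge\nu_0+\lambda>0$, and so
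$$
-\frac{d\lambda}{ds}\ge\Lambda(\lambda):=1+\nu_0^2-\frac2{\nu_0^2}>0 .
$$
In particular $\{s:\lambda>-1\}$ is an interval containing the maximum point of $f$. On this interval,
$$
\log\frac F{f(s)}\le\int_0^{\lambda(s)}\frac{r\,dr}{\Lambda(r)} .
$$
For $m=0$ we have $\lambda>-1$ everywhere, and equality holds. The right side increases with $|\lambda|$ on either side of $0$. Thus, at a given level $y=f/F$ and on a given side of the maximum, $|\lambda|$ is at least its value for $m=0$. This also holds, trivially, where $\lambda\le-1$.

For $m=0$ we have $F=1$, $y=\sin2\theta$ and $\lambda=\cos2\theta/\sin\theta$. The two values of $1/|\lambda|$ at level $y$ then sum to $(1-y)^{-1/2}$. Since $ds=dy/(y\lambda)$, we obtain, with $\kappa=k/F$,
$$
\rho(k)\le\rho_0(\kappa):=2\kappa\int_\kappa^1\frac{dy}{y\sqrt{(y^2-\kappa^2)(1-y)}}
=4\int_0^{\pi/2}\sqrt{\frac{\sigma}{1+\sigma}}\;d\psi .
$$
The last step is the substitution $\kappa/y=\sigma=\kappa\cos^2\psi+\sin^2\psi$.

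So $\rho_0$ is increasing and at most $\sqrt2\pi$, as is known from [4]. Equation (13) for $m=0$ gives $\int_0^1\rho_0=4$. Monotonicity then gives $\int_0^\kappa\rho_0\le4\kappa$. By (13), $E_+-\Phi(k)\le8F\kappa=8k$. ∎

**Lemma V.4.** Let $0\le m<1$ and $c>0$, and let $u_1<u_2$ be the real zeros of $P+c$. Then
$$
\mathrm{p.v.}\int_{u_1}^{u_2}\frac{u^2\,du}{P\sqrt{P+c}}\ne0 .
$$

*Proof.* The polynomial $P$ is nonnegative on $[-2/(1-m),2/(1+m)]$ and falls monotonically to $-\infty$ on both sides. So for each $r>0$, $P+r$ has two simple real zeros and one simple zero $\zeta(r)$ in the upper half-plane.

Slit the upper half-plane along the arc $\{\zeta(r):r\ge c\}$, which runs to infinity. On the slit domain choose the branch of $\sqrt{P+c}$ that is positive on $(u_1,u_2)$. The integrand is $O(|u|^{-4})$ at infinity, and we apply Cauchy's theorem.

The real axis outside $[u_1,u_2]$ contributes a purely imaginary amount. So do the indentations at the two simple real poles. The two sides of the slit contribute equally. Taking real parts, we find that the principal value equals
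$$
\pm2\int_c^\infty\mathrm{Im}\,\frac{\zeta(r)^2}{P'(\zeta(r))}\;\frac{dr}{r\sqrt{r-c}} .
$$
But $P'(\zeta)/\zeta^2=2/\zeta-3m-(1-m^2)\zeta$ has negative imaginary part in the upper half-plane. So the last integrand is positive. ∎

With these estimates we can bound the energy of closed trajectories.

**Theorem V.5.** For system (4), every control generating $z^n$ with $n\ge2$ satisfies
$$
J>(n+1)E_+ .
$$
If $m<1$, every control generating $z^0$ satisfies $J>E_++E_-$. Both constants are sharp. If $m\ge1$, no control generates $z^0$.

*Proof.* Sharpness follows from (8) and (10). Suppose that $n=0$ or $n\geq2$, and that some control generates $z^n$ with $J\le W(z^n)$. By Lemma V.1 we may take it to be a minimizer. Since $X(T)=\pm I$, we have $L(T)=L(0)$. So $u$ is a $T$-periodic solution of $\ddot u=\frac12P'(u)$. It is not identically zero, since $e^{TA}\ne\pm I$.

*1. Case $c\ge0$.* Here $p+\sqrt c>0$ at all times, because for $c=0$ a zero of $u$ would force $u\equiv0$. The eigenline of $L$ spanned by $(p+\sqrt c,\,w-\dot u)$ is transported by the flow and is never vertical. Its angle therefore avoids $\pi+2\pi\mathbb Z$, and so $n=0$.

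If $u$ were constant, $L$ would be a nonzero multiple of $A+uB$. That matrix would be elliptic because $X(T)=I$, which gives $c<0$. So $u$ oscillates between two simple zeros of $P+c$, with $P+c>0$ between them. By the factorization of $P$, this requires $c>0$ and $m<1$.

Use (12) with $\mu=\sqrt c$. The function $(\xi\eta)^2/P(u)$ is real, meromorphic and $T$-periodic in $t$. So the principal value of the integral of $u^2/P(u)$ over a time interval of length $T$ is zero. This contradicts Lemma V.4.

*2. Case $c=-k^2$, $k>0$.* Now $P(u)\ge k^2$. Use (12) with $\mu=ik$. The vector $v(0)$ is not a multiple of a real vector, so $\xi\eta\neq0$ along every path in $SL(2,\mathbb R)$. Hence the increment of $\arg(\xi\eta)$ depends only on the lift $z^n$.

We may compute it along the rotation of the plane through the angle $n\pi$. There $\xi$ and $\eta$ each traverse $n$ halves of one centered ellipse, in the same direction. The increment is $\pm2\pi n$, and therefore
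$$
2\pi n=\frac k2\int_0^T\frac{u^2}{P(u)}\,dt. \tag{14}
$$
Thus $n\ne0$, and so $n\ge2$.

The control has no zero. It is positive, since otherwise no solution of (5) could cross $0$ upward. For $m>1$ it cannot lie in $u>2/(m-1)$, where $\ddot u>0$. Hence $0<u<2/(1+m)$.

If $u$ is constant, then $k=F$. By (14) and Lemma V.3,
$$
J=4\pi nF\ge\frac\pi2\,nE_+>(n+1)E_+ .
$$
Otherwise $u$ performs some number $j$ of full oscillations, each of energy $\Phi(k)+2k\rho(k)$. By (14), $j\rho(k)=2\pi n$. Since $\rho<2\pi$, we have $j\ge n+1$. Also $4\pi n>8(n+1)$ for $n\ge2$. Therefore
$$
J=j\,\Phi(k)+4\pi nk>(n+1)\big[\Phi(k)+8k\big]\ge(n+1)E_+ .
$$
Both alternatives contradict $J\le W(z^n)$. ∎

**Theorem V.6.** For system (4), $V(X_f)\le D$ for every target. For every $s\ge0$ we have $V(e^{-sA})=D$, and no control attains this value. Thus (3) holds for every controllable system with $\beta>0$.

*Proof.* The upper bound is (9). Take any control that reaches $e^{-sA}$, and extend it by zero for a time $s$. The extended control reaches $I$, so it generates $z^n$ with $n$ even. For $n\ge0$, Theorem V.5 gives $J>D$. For $n\le-2$, Lemma II.1(a) gives $J>2E_-\ge D$. ∎

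*Remark 1.* The constants are elementary. For $m=\cos\varphi<1$, $0<\varphi\le\pi/2$,
$$
E_+=\frac{8(\sin\varphi-\varphi\cos\varphi)}{\sin^3\varphi},\qquad E_-=E_++\frac{8\pi\cos\varphi}{\sin^3\varphi}.
$$
For $m=1$, $E_+=8/3$. For $m=\cosh\varphi>1$, $E_+=8(\varphi\cosh\varphi-\sinh\varphi)/\sinh^3\varphi$. The two branches of $D$ meet where $\tan\varphi=\pi+\varphi$, at $m\approx0.2172$. Below this value the drift is reversed most cheaply by two widely separated pulses of opposite signs, and above it by three pulses of one sign.

*Remark 2.* If $X_f$ and $-X_f$ are identified, the diameter is $2E_+$. For the upper bound, choose a lift of $\pm X_f$ with $g\pi\in[2\pi,4\pi)$. For the lower bound, consider the lifts $z^na_{-s}$. For $n=0$ use Theorem V.5. For $n\ne0$ apply Lemma II.1(a) to the solution starting at $\delta\,\mathrm{sgn}\,n$, and let $s\to\infty$ and then $\delta\to0$.

## VI. Existence and Nonexistence of Optimal Controls

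Let $\Omega=\{X:X_{11}\le0\le X_{22},\ X_{21}>0\}$. A matrix in $\Omega$ has $X_{12}<0$, and it has a lift $g$ with
$$
\pi\le g(0)<g(\pi)\le2\pi .
$$
In this section $g$ denotes that lift. For $m\ge1$, fix a zero $\theta^*\in(\pi,2\pi)$ of $b$.

**Theorem VI.1.** For system (4), an optimal control exists if and only if some control reaches $X_f$ with energy at most $V_\infty(X_f)$. If none exists, then $V(X_f)=V_\infty(X_f)$. None exists on the following sets, each of which has nonempty interior:

(i) for $m=0$, all targets with $X_{11}\le0\le X_{22}$;

(ii) for $0<m<1$, all targets in $\Omega$ with $V_\infty<E_++\varepsilon$, for some $\varepsilon=\varepsilon(m)>0$;

(iii) for $m\ge1$, all targets in $\Omega$ with $g\theta^*<\theta^*$. On this set $V=D=3E_+$.

*Proof.* The first two assertions follow from (9) and Lemma V.1.

The lifts act transitively on increasing triples of angles with spread less than $2\pi$. So the sets (i) and (iii) have interior points. The same holds for (ii), because $V_\infty\le E_++d(2\pi,g\pi)$ and $g\pi$ may be taken close to $2\pi$.

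A control reaching $X_f\in\Omega$ generates $z^{2j}g$ for some $j$. If $j\ge1$, then $J>d(0,5\pi)=3E_+\ge V_\infty$. In case (iii), the lifts with $j\le0$ move $\theta^*$ downward and cannot be generated. This proves (iii).

Now let $m<1$, and suppose that $u$ is optimal for $X_f\in\Omega$. If $j\le-1$, the solution starting at $\pi$ reaches $-2\pi$ at some time $t$, having used energy greater than $E_-\ge E_+$. But $X(t)$ then has a lift that maps $\pi$ to $2\pi$, so $V(X(t))\le E_+$ by (8). The initial arc could be replaced by a cheaper one, a contradiction. Hence $j=0$. The solution $\theta(t)$ starting at $0$ thus reaches $\pi$, and $u$ is positive somewhere.

Suppose that $c\le0$. Then $u$ has no zero and $P(u)\ge0$. So $0<u\le2/(1+m)$, $w>|\dot u|$, and $L_{12}<0$. The $(1,2)$ entry of $L(T)X_f=X_fL(0)$ gives
$$
X_{11}L_{12}(0)-X_{22}L_{12}(T)=X_{12}\,[p(0)+p(T)].
$$
The left side is nonnegative and the right side is negative. Hence $c>0$.

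Put $\chi=\arg(\dot u+ip)\in[0,\pi]$. Since $\dot u^2+p^2=w^2+c$, differentiation gives
$$
\dot\chi=u-(1-mu)\frac{w}{\sqrt{w^2+c}}\,\sin\chi .
$$
If $mu<1$ throughout, then $\chi$ is a supersolution of (5), strictly so except at the isolated zeros of $u$. As $\theta(0)\le\chi(0)$, we get $\theta(T)<\chi(T)\le\pi$, a contradiction. This proves (i) for $X_{21}>0$. For $X_{21}<0$, conjugate by $\mathrm{diag}(1,-1)$ and change the sign of $u$.

In case (ii) it follows that $u\ge1/m$ somewhere. Hence $c\ge-P(1/m)>0$. For $|u|\le1$ we have $c\le\dot u^2\le c+3$. So for $\sigma\le1/2$, each passage through $|u|\le\sigma$ lasts at most $2\sigma/\sqrt c$, and successive passages are at least $1/\sqrt{c+3}$ apart. For a small $\sigma$ depending only on $m$, these passages fill at most half of any unit time interval. Every such interval therefore carries energy at least $\sigma^2/2$.

On the other hand, let $\theta$ run from $0$ to $\pi$ within $[0,\pi]$ during $[t_0,t_1]$, and put $\hat u=u-2\sin\theta/b$. By (6), $\int_{t_0}^{t_1}\hat u^2<\varepsilon$. Also
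$$
\dot\theta=\sin\theta+\hat ub\le\theta+2|\hat u| .
$$
For small $\varepsilon$, Gronwall's inequality gives $t_1>t_0+1$ and $\theta=O(\sqrt\varepsilon)$ on $[t_0,t_0+1]$. This unit interval then carries energy $O(\varepsilon)$, a contradiction. ∎

*Remark.* For $m=0$, minimizers exist for almost all data when $X_f$ and $-X_f$ are identified [6]. By (i), this fails on $SU(1,1)$ itself.

## VII. Examples

*Example 1.* Both examples of [1] have an elliptic drift, so $V\equiv0$ for them. In particular, none of the extremals listed in the second example of [1] is optimal when the final time is free.

*Example 2.* Take $A=K_x$ and $B=K_z$ in the notation of [1]. Then $m=0$, $\beta=\Delta=1$ and $D=16$. For any lift $g$ of $X_f$, Theorem IV.2 gives
$$
V_\infty(X_f)=16+4\min_\theta\,(\cos\theta-\cos g\theta).
$$
By Theorem VI.1(i), this is the exact value of $V$ whenever $X_{11}\le0\le X_{22}$ in the basis (4).

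The trajectories are the frames of unit speed curves of curvature $u$ in the hyperbolic half-plane. Closed curves of turning number $n$ correspond to $z^n$. By Theorem V.5 and reflection, they satisfy
$$
\int u^2\,dt>8(|n|+1)\qquad(|n|\ge2),
$$
and the constant is sharp. The associated torus of revolution has Willmore energy $\frac\pi2\int u^2dt$ [4], which gives the sharp bound $4\pi(|n|+1)$. The case $|n|=1$ must be excluded, since the circle $u=\sqrt2$ has energy $4\pi<16$.

*Example 3.* Consider the inverted oscillator $\ddot\psi=(\omega^2+u)\psi$ with $\omega>0$. Here $\alpha=2$, $\beta=4\omega^2$, $\gamma=0$ and $m=1$. Every matrix in $SL(2,\mathbb R)$ is its transfer matrix for some control with
$$
\int u^2dt<16\,\omega^3+\varepsilon ,
$$
whatever $\varepsilon>0$ is. By Theorem VI.1(iii), there is a nonempty open set of matrices for which every control needs more than $16\omega^3$.

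Suppose that the transfer matrix over $[0,T]$ is $\pm I$ and that the nonzero solutions have $n\ge2$ zeros in $[0,T)$. Then Theorem V.5 gives the sharp inequality
$$
\int_0^Tu^2dt>\frac{16}3(n+1)\,\omega^3 .
$$

## VIII. Conclusion

When the final time is free, a controllable single-input system reaches all of $SU(1,1)$ within one finite energy budget. The infimal budget is zero unless the drift is hyperbolic. In that case it is given by (3), and it is already needed to undo an arbitrarily short free evolution.

Every such system also has a nonempty open set of targets without an optimal control. For a hyperbolic drift, the infimal energy at these targets is obtained from the explicit formula (8). We have not determined the exact boundary of the set of targets that admit an optimal control in the hyperbolic case.
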